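\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\expit}{expit}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}

\title{The Capacity of a Biorepository: Asymptotically Optimal Specimen Allocation for Assessing the Incremental Value of Exchangeable Biomarkers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A biorepository holds $V$ aliquots from each of $N$ cases and controls, and successive candidate biomarkers must be assessed for the sensitivity they add to an established panel. Group rotation stretches the aliquots over more than $V$ candidates. We determine, to first order, how many candidates the best scheme can assess. Candidates are drawn independently from a population and may be correlated through an unobserved state of each participant. Each assay uses one aliquot from one participant, and the logistic working models may be misspecified. We assume smoothness conditions and that assaying everyone would give more than the required precision. As $N\to\infty$ and then $V\to\infty$, the best number of candidates per aliquot converges to a constant $\kappa^*$, given by a convex program. This holds for confidence intervals of prescribed length at any fixed level, and for sequential tests at local alternatives as the error probabilities tend to zero. No adaptive scheme does better. A scheme with at most three stages, which prices participants by their depletion, attains $\kappa^*$ without knowing the distributions. We bound $\kappa^*$ on both sides by spectral norms of a kernel of conditional standard deviations. Sampling participants equally is optimal exactly when this kernel has rank at most one, and can otherwise lose an arbitrarily large factor. If the kernel vanishes and the influence functions are bounded with finite VC dimension, order $V^2$ candidates can be given intervals. No larger exponent holds for all dimensions.
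\end{abstract}

\section{Introduction}

A biomarker for early cancer detection must be validated in case-control specimens before it is tried in screening \citep{pepe}. Where a marker such as CA 19-9 is already in use, the question is how much a candidate adds to it. One measure is the gain in $ROC(t)$, the sensitivity at specificity $1-t$. The specimens needed to estimate this gain are scarce. The reference sets of the Early Detection Research Network hold a fixed volume from each participant and serve many laboratories \citep{feng}, so an aliquot sent to one laboratory is lost to all later ones.

\citet{wang} conserve specimens by testing each candidate in two stages and rotating the group that supplies the first stage. \citet{ganguly} extend this design to incremental $ROC(t)$ under misspecified logistic models. They identify as their ultimate objective a distribution scheme that evaluates as many candidates, and finds as many useful ones, as possible. Both papers compare members of one family of designs. With $V$ aliquots per participant and a first-stage fraction $\lambda$, these designs evaluate at most $V/\lambda$ candidates. What other schemes could achieve is left open.

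A scheme might improve on rotation by selecting informative participants, or by using earlier assays to predict later ones. For a single study both ideas are well understood. They lead to the allocation of \citet{neyman} and the estimators of \citet{robins}, which have been developed for multiwave sampling \citep{chen} and for biomarker accuracy \citep{zheng,wanghuang}. \citet{armstrong} proves efficiency bounds that cover sequential designs. For several variables or parameters there are split questionnaires \citep{raghunathan}, A-optimal two-phase designs \citep{yang}, and budgeted choices of which variables to observe together \citep{cowen}. The repository problem combines three further features. The budget binds on every participant separately, the auxiliary variables must be bought from that same budget, and each candidate is dealt with before the next is known. A laboratory that takes the participants most informative for its own marker may exhaust those whom the next laboratory needs.

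This paper makes three contributions, all for independently drawn candidates, under smoothness conditions, and with $N\to\infty$ first. First, we find the capacity $\kappa^*$ of a repository, the limiting number of candidates per aliquot under the best adaptive scheme, and give one scheme that attains it for every population of candidates satisfying our assumptions. Theorem~\ref{th:test} treats sequential tests with vanishing error probabilities, and Theorem~\ref{th:ci} treats intervals at a fixed level. Second, Theorem~\ref{th:spec} relates $\kappa^*$ to a spectral norm and shows exactly when the equal sampling used in group rotation is optimal. Third, Theorem~\ref{th:quad} shows that the number of candidates can grow quadratically in $V$ when they are free of noise and have finite VC dimension.

Several tools come from elsewhere. Our information bounds use likelihood expansions like those of \citet{armstrong} and the change-of-measure method of \citet{chernoff} and \citet{lai}. Exponential prices come from online load balancing \citep{aspnes,devanur}. The quadratic law uses an inequality of \citet{haussler}. A different eigenvalue problem arises in survey allocation under a total sample size constraint \citep{wesolowski}.

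Section~\ref{sec:method} presents the model, the scheme and the theorems. Section~\ref{sec:example} works through a Gaussian example, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Objective}

The repository has $N$ independent participants, of whom $\lfloor\rho N\rfloor$ are cases, where $0<\rho<1$. Disease status $D$ and the established markers $X\in\mathbb R^{m^*}$ are known for everyone. Each participant has an unobserved state $U$ that includes $(D,X)$. We write $\mu$ for its law in the case-control mixture.

Candidates $j=1,2,\dots$ have types $\xi_j$ drawn independently from a law $\nu$. Given the states and types, the marker values $Y_{ij}$ are independent with laws $Q_{\xi_j}(\cdot\mid U_i)$. States and types take values in arbitrary standard Borel spaces. This is the general form of an array with exchangeable rows and columns in which subarrays sharing no row or column are independent \citep{aldous}. In particular, different candidates may be strongly correlated.

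A \emph{scheme} repeatedly chooses a new pair $(i,j)$ and observes $Y_{ij}$. It may use all data seen so far and external randomization. It may assay each participant at most $V$ times. Our objective is to assess the longest possible initial segment of the list of candidates.

\subsection{Definition and estimation of the incremental value}

Fix $t\in(0,1)$ and a type $\xi$. The restricted and full working models have regressors $Z=(1,X)$ and $Z=(1,X,Y)$. For either model, let $\beta^*$ solve $E[Z\{D-\expit(\beta'Z)\}]=0$. Put $F_l(\beta,x)=P(\beta'Z\le x\mid D=l)$, and let $x^*$ solve $F_0(\beta^*,x^*)=1-t$. The model's sensitivity is $ROC(t)=1-F_1(\beta^*,x^*)$. As in \citet{ganguly}, the incremental value is $\Delta=ROC_f(t)-ROC_r(t)$.

\begin{assumption}[Smoothness]\label{as}
For almost every $\xi$, $(X,Y)$ has finite fourth moments. In each model, $E(ZZ')$ is nonsingular, $\beta^*$ and $x^*$ exist, $F_0$ and $F_1$ are continuously differentiable near $(\beta^*,x^*)$, and $\partial_xF_0(\beta^*,x^*)>0$.
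\end{assumption}

Let $\ell=\partial_xF_1/\partial_xF_0$, with all derivatives taken at $(\beta^*,x^*)$, and let $H=E\{ZZ'\expit'(\beta^{*\prime}Z)\}$. For each model form
\begin{equation}\label{eq:if}
\Big\{\frac D\rho-\ell\,\frac{1-D}{1-\rho}\Big\}1\{\beta^{*\prime}Z>x^*\}
+(\ell\,\partial_\beta F_0-\partial_\beta F_1)'H^{-1}Z\{D-\expit(\beta^{*\prime}Z)\}.
\end{equation}
The influence function $\psi_\xi(D,X,Y)$ of $\Delta$ is the difference of these two expressions, centered given $D$. Define
\[
m_\xi(u)=E(\psi_\xi\mid U=u),\quad \sigma^2(u,\xi)=\Var(\psi_\xi\mid U=u),\quad
v(\xi)=E\psi_\xi^2,\quad v_0(\xi)=\int m_\xi^2\,d\mu .
\]
Thus $v=v_0+\int\sigma^2d\mu$. Assaying everyone gives asymptotic variance $v/N$. We write $\bar v=\esssup_\xi v(\xi)$.

Given the list of types, call the law described so far $P$. We require inference to be valid near $P$ as well as at $P$. Let $s=(s_0,s_1,\dots)$ be uniformly bounded functions with $E\{s_0(U)\mid D\}=0$ and $E\{s_j(U,Y_j)\mid U\}=0$. The \emph{local law} $P_{N,s}$ multiplies $\mu$ by $1+s_0/\sqrt N$ and $Q_{\xi_j}$ by $1+s_j/\sqrt N$. Write $\Delta_j$ and $\psi_j$ for the quantities of candidate $j$, and put
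\[
\dot\Delta_j(s)=E\{\psi_j(s_0+s_j)\}.
\]

Suppose candidates $1,\dots,K$ have been assayed on everyone. Form finitely many strata from $(D,X,Y_1,\dots,Y_K)$, keeping cases and controls apart. Give each participant an independent uniform label in $\{1,\dots,B\}$, and call a stratum--label pair a \emph{block}. Let $\cA$ be a set of blocks containing a fraction $\pi_k>0$ of the labels in stratum $k$. The law $\widehat P_\cA$ gives each stratum its frequency in the whole repository, spread evenly over its members in $\cA$. Put $\widehat\Delta_{j,\cA}=\Delta_j(\widehat P_\cA)$.

\begin{lemma}\label{lem:est}
Under Assumption~\ref{as}, $\sqrt N\{\Delta_j(P_{N,s})-\Delta_j(P)\}\to\dot\Delta_j(s)$. For fixed $\cA$, under every local law, $\sqrt N\{\widehat\Delta_{j,\cA}-\Delta_j(P_{N,s})\}$ is asymptotically normal with mean zero and variance
\[
\cV_j(\pi)=v(\xi_j)+\sum_kP(\text{stratum }k)\Var(\psi_j\mid\text{stratum }k)\Big(\frac1{\pi_k}-1\Big).
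\]
The function $\cV_j$ can be estimated consistently from the assays in any such $\cA$.
\end{lemma}

Expansions of this kind are standard; see \citet{hsu} and \citet{wanghuang}. A proof for our setting is in Appendix~\ref{app:est}.

\subsection{Two validation problems}

\noindent\textbf{Sequential tests.} We use a symmetric design, with both error probabilities at most $\alpha$. Put $z=\{2\log(1/\alpha)\}^{1/2}$ and fix $b>0$. A candidate is null if $\Delta\le\delta_0$ and useful if $\Delta\ge\delta_0+bz/\sqrt N$. A scheme may \emph{validate} a candidate, \emph{discard} it, or give no verdict. The scheme is \emph{valid} if, for every $j$ and every local law,
\begin{align*}
\limsup_NP_{N,s}(\text{validate }j)&\le\alpha\quad\text{when }\dot\Delta_j(s)\le0,\\
\limsup_NP_{N,s}(\text{discard }j)&\le\alpha\quad\text{when }\dot\Delta_j(s)\ge bz.
\end{align*}
Here we take $\Delta_j(P)=\delta_0$ for all $j$, as is usual with local alternatives. Each type also carries a function $s_\xi$, centered given $U$ and bounded uniformly in $\xi$. The data follow the local law with $s_0=0$ and $s_j=zs_{\xi_j}$. A candidate's true incremental value is then $\delta_0+zh(\xi)/\sqrt N+o(N^{-1/2})$, where $h(\xi)=E(\psi_\xi s_\xi)$. Put
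\begin{equation}\label{eq:tau}
\tau(\xi)=\max\{h(\xi),\,b-h(\xi)\}.
\end{equation}
A mixture of null and useful markers, as in \citet{ganguly}, corresponds to $h\in\{0,b\}$ and $\tau=b$. Let $n^*$ be the largest $n$ such that candidates $1,\dots,n$ all receive a verdict. Let $n_u^{t*}$ be the number of these that are validated and have $h\ge b$.

\medskip
\noindent\textbf{Confidence intervals.} Fix $\alpha\in(0,1)$ and a constant $\tau>0$. Here the values $\Delta_j(P)$ are unrestricted. A scheme \emph{serves} $M$ candidates if it returns estimates such that, for every $j\le M$ and every local law,
\[
\liminf_NP_{N,s}\big\{\sqrt N\,|\widehat\Delta_j-\Delta_j(P_{N,s})|\le z_{\alpha/2}\,\tau\big\}\ge1-\alpha ,
\]
where $z_{\alpha/2}$ is the upper normal quantile. Let $M(V)$ be the supremum of the numbers that can be served. The scheme in this definition may depend on $P$ and on the whole list.

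\subsection{The capacity of a biorepository}

Suppose that $v$ is bounded and $\tau^2-v$ is positive and bounded away from zero. An \emph{allocation} is a measurable function $\pi(u,\xi)\in[0,1]$, interpreted as the probability of assaying a candidate of type $\xi$ on a participant in state $u$. It is \emph{sufficient} for $\xi$ if
\begin{equation}\label{eq:suff}
v_0(\xi)+\int\frac{\sigma^2(u,\xi)}{\pi(u,\xi)}\,\mu(du)\le\tau(\xi)^2\qquad(0/0=0).
\end{equation}
Its \emph{load} is $\esssup_u\int\pi(u,\xi)\,\nu(d\xi)$, the consumption per candidate of the most heavily used participants. Define
\begin{equation}\label{eq:cap}
c^*=\inf\{\text{load of }\pi:\ \pi\text{ is sufficient for almost every }\xi\},\qquad \kappa^*=1/c^*\in[1,\infty].
\end{equation}

A \emph{price} is a function $p(u)$, bounded above and away from zero, with $\int p\,d\mu=1$. Let $C(\xi,p)$ be the least value of $\int p\pi\,d\mu$ among allocations sufficient for $\xi$. Appendix~\ref{app:price} shows that the minimizer has the form $\min(1,r\sigma/\sqrt p)$ and that
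\begin{equation}\label{eq:dual}
c^*=\sup_p\int C(\xi,p)\,\nu(d\xi).
\end{equation}

\subsection{Priced rotation}

The program (\ref{eq:cap}) involves states that are never observed and a population that is unknown. The following scheme needs neither. It forms strata from the first few candidates and lets depletion set the prices.

For an integer $K$, cut each coordinate of $(X,Y_1,\dots,Y_K)$ at the multiples of $2^{-K}$ in $[-K,K]$. Together with $D$, this gives at most $J_K=2(K2^{K+1}+2)^{m^*+K}$ strata. For intervals, let $K$ be the largest integer with $K^4\le V$. For tests, require also $K^6J_K\le z^2$, and put $\bar z=(z^2+2KJ_K\log2)^{1/2}$. We take $V$ and $z$ large enough that $K\ge3$. The verdict rule for a sample $\cA$ with fractions $\pi$ is
\begin{equation}\label{eq:rule}
\begin{aligned}
&\text{validate if }\ \sqrt N(\widehat\Delta_{j,\cA}-\delta_0)>\bar z\,\widehat\cV_j(\pi)^{1/2};\\
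&\text{otherwise discard if }\ \sqrt N(\widehat\Delta_{j,\cA}-\delta_0)<bz-\bar z\,\widehat\cV_j(\pi)^{1/2}.
\end{aligned}
\end{equation}

\begin{algorithm}[H]
\caption{Priced rotation}\label{alg}
\begin{itemize}
\item Assay candidates $1,\dots,K$ on everyone and analyze them with the full sample. Form the strata, and blocks with $B=K$ labels. Draw $\zeta$ uniformly from $[1,2]$ and keep it fixed. Set $L_k=0$ in each nonempty stratum.
\item For each later candidate $j$, taking blocks in cyclic order within each stratum:
\begin{itemize}
\item Set weights $\omega_k\propto\exp(L_k/K)$ that sum to one.
\item \textbf{Stage 1.} Assay the next block of every stratum, and compute $\widehat\Delta_j$ and $\widehat\cV_j$. For intervals, set $\widehat\tau=\tau$. For tests, set $\widehat\tau=\max(\widehat h,b-\widehat h)$, where $\widehat h=\sqrt N(\widehat\Delta_j-\delta_0)/z$.
\item \textbf{Stage 2.} Choose $\pi_k\in\{1/K,\dots,1\}$ to minimize $\sum_k\omega_k\pi_k$ subject to $\widehat\cV_j(\pi)\le(1-\zeta/K)\widehat\tau^2$. Break ties by a fixed rule, and take $\pi\equiv1$ if no choice is feasible. Extend the sample to these fractions. Report the estimate, or apply (\ref{eq:rule}).
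\item \textbf{Stage 3 (tests only).} If there is no verdict, assay everyone else and apply (\ref{eq:rule}) again.
\item Add to $L_k$ the fraction of stratum $k$'s blocks that was used.
\end{itemize}
\item Stop when a required block has no aliquots left.
\end{itemize}
\end{algorithm}

In the next theorem, probabilities include the random list. Limits are taken by first letting $N\to\infty$, using upper or lower limits as appropriate, and then letting $V\to\infty$ and $\alpha\to0$ at any relative rates. A Bonferroni correction across the candidates is therefore covered.

\begin{theorem}[Sequential tests]\label{th:test}
In the testing problem, suppose that Assumption~\ref{as} holds, $v>0$ almost surely and $\bar v<b^2/4$. Define $\kappa^*$ using (\ref{eq:tau}).
\begin{enumerate}
\item[(a)] For all valid schemes and every $\kappa>\kappa^*$, $\Pr(n^*\ge\kappa V)\to0$. This holds even for schemes that know $P$ and the whole list and observe the states $U_i$.
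\item[(b)] Priced rotation is valid, and $\Pr(n^*\ge\kappa V)\to1$ for every $\kappa<\kappa^*$. If $\kappa^*<\infty$, then $n_u^{t*}/V\to\kappa^*\,\nu\{h\ge b\}$ in probability.
\end{enumerate}
\end{theorem}

The condition $\bar v<b^2/4$ says that assaying everyone would settle every candidate. For intervals we obtain the exact constant without letting $\alpha\to0$.

\begin{theorem}[Confidence intervals]\label{th:ci}
In the interval problem, suppose that Assumption~\ref{as} holds and $\bar v<\tau^2$.
\begin{enumerate}
\item[(a)] For every $V$, if a scheme serves $M$ candidates, then $\sum_{j\le M}C(\xi_j,p)\le V$ for every price $p$. This holds even if the scheme observes the states.
\item[(b)] As $V\to\infty$, $M(V)/V\to\kappa^*$ in probability. For every $\kappa<\kappa^*$, priced rotation serves $\lfloor\kappa V\rfloor$ candidates with probability tending to one over the list and $\zeta$.
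\end{enumerate}
\end{theorem}

To first order, then, nothing is lost by not seeing the states, not knowing the distributions, or having to deal with laboratories as they arrive.

\subsection{When is group rotation optimal?}

Define the kernels
\[
\sigma_0(u,\xi)=\frac{\sigma(u,\xi)}{\{\tau(\xi)^2-v_0(\xi)\}^{1/2}},\qquad
\sigma_1(u,\xi)=\frac{\sigma(u,\xi)}{\{\tau(\xi)^2-v(\xi)\}^{1/2}} .
\]
Write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert--Schmidt norms of a kernel acting from $L^2(\nu)$ to $L^2(\mu)$. Group rotation samples participants equally. Restricting (\ref{eq:cap}) to allocations that do not depend on $u$ gives the value $\kappa_{\rm eq}=\|\sigma_0\|_{\rm HS}^{-2}$.

\begin{theorem}[Spectral form]\label{th:spec}
Suppose that $v$ is bounded and $\tau^2-v$ is positive and bounded away from zero.
\begin{enumerate}
\item[(a)] We have $1+\|\sigma_1\|_{\rm op}^{-2}\le\kappa^*\le\|\sigma_0\|_{\rm op}^{-2}$. In particular, $\kappa^*=\infty$ if and only if $\sigma=0$ almost everywhere.
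\item[(b)] Suppose $\sigma_0$ has positive leading singular functions $\phi(u)$ and $\chi(\xi)$ of unit norm, and that $\pi=\|\sigma_0\|_{\rm op}\,\sigma_0\chi/\phi$ is at most one. Then $\pi$ is optimal and $\kappa^*=\|\sigma_0\|_{\rm op}^{-2}$.
\item[(c)] We have $\kappa_{\rm eq}=\kappa^*$ if and only if $\sigma(u,\xi)$ is almost everywhere the product of a function of $u$ and a function of $\xi$.
\end{enumerate}
\end{theorem}

Part (c) differs sharply from the theory for a single study, where unequal variances call for unequal sampling. If all candidates find the same participants informative, the price of those participants rises in proportion to $\sigma^2$ and cancels the advantage of selecting them.

For example, suppose the candidates share one law under $P$ and are independent given $(D,X)$, and that $\tau$ is constant. Then equal sampling is optimal and $\kappa^*=(\tau^2-v_0)/(v-v_0)$. Attaining this uses the established markers of participants who were not assayed. The unadjusted estimator on a random fraction $\lambda$ has variance $v/\lambda$, so it reaches the required precision for only $\tau^2/v$ candidates per aliquot.

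\subsection{Candidates without noise}

When $\sigma=0$, Theorem~\ref{th:ci} shows that $M(V)$ grows faster than linearly. A bound on the complexity of the candidates gives a rate.

\begin{theorem}[Quadratic law]\label{th:quad}
In the setting of Theorem~\ref{th:ci}, suppose that $\sigma=0$ and $|m_\xi(u)|\le\Gamma$. Suppose that for every real $y$ the family of sets $\{\xi:m_\xi(u)>y\}$, indexed by $u$, has VC dimension at most $d$.
\begin{enumerate}
\item[(a)] For $V\ge8$ and every $M$,
\[
\Pr\{M(V)<M\}\le\frac{32\,\Gamma^2d}{\tau^2-\bar v}\cdot\frac M{V^2}.
\]
\item[(b)] Let $\alpha<1/2$ and $\epsilon>0$. There are populations satisfying these conditions, one for each $V$, with $d$, $\Gamma$, $\tau$ and $\bar v$ not depending on $V$, for which $\Pr\{M(V)\ge V^{2+\epsilon}\}\to0$.
\end{enumerate}
\end{theorem}

In (a), half the aliquots are spent on complete assays. These reduce the unexplained variance of later candidates to order $d/V$, so each later candidate needs only that fraction of the participants.

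\section{A Gaussian example}\label{sec:example}

Let $X=\mu_1D+\varepsilon_0$ and
\[
Y_j=\mu_2D+\sqrt{1-\varsigma^2}\;\xi_j'F+\varsigma\,\varepsilon_j ,
\]
where $\mu_1,\mu_2>0$. Here $F\sim N(0,I_3)$ holds three latent factors, $\xi_j$ is uniform on the unit sphere, and the $\varepsilon_j$ are standard normal. These variables are independent of each other and of $D$. The state is $U=(D,X,F)$. Each candidate on its own follows the same binormal model, whatever the value of $\varsigma$.

\begin{result}\label{res}
Fix a constant $\tau$ with $\tau^2>v$. As $\varsigma\to0$, there are constants $A_1,A_2\in(0,\infty)$ such that
\[
\kappa^*\sim A_1\varsigma^{-2},\qquad \kappa_{\rm eq}\sim A_2\varsigma^{-1},
\]
while the rate $\tau^2/v$ of the unadjusted estimator stays constant.
\end{result}

Using earlier assays in the analysis gains a factor of order $1/\varsigma$. Using them to select participants gains another such factor. The second gain arises because different candidates leave different participants close to the positivity threshold.

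\section{Discussion}\label{sec:disc}

For independently drawn candidates, the problem of distributing specimens has a first-order solution. The capacity is governed by the part of each influence function that no amount of earlier data can predict. Rotation remains the right way to share aliquots within a stratum. Across strata, equal sampling is optimal only under the product condition of Theorem~\ref{th:spec}.

These results are asymptotic, and we have not studied performance at the sizes of existing reference sets. The fine strata and the union bound in $\bar z$ were chosen to make the proofs short, and a practical version would need coarser strata and sharper critical values. We have not determined the exact capacity for tests at a fixed $\alpha$. Pooled specimens, and laboratories that choose candidates after seeing earlier results, lie outside the model.

\begin{thebibliography}{99}\small
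\bibitem[Aldous(1981)]{aldous} D. J. Aldous. Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis}, 11:581--598, 1981.
\bibitem[Armstrong(2022)]{armstrong} T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.
\bibitem[Aspnes et~al.(1997)]{aspnes} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM}, 44:486--504, 1997.
\bibitem[Chen and Lumley(2020)]{chen} T. Chen and T. Lumley. Optimal multi-wave sampling for regression modelling in two-phase designs. arXiv:2005.13739, 2020.
\bibitem[Chernoff(1959)]{chernoff} H. Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30:755--770, 1959.
\bibitem[Cowen-Breen et~al.(2026)]{cowen} C. Cowen-Breen, A. Agarwal, S. Bates, et al. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
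\bibitem[Devanur et~al.(2019)]{devanur} N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. \emph{Journal of the ACM}, 66(1), 2019.
\bibitem[Feng et~al.(2013)]{feng} Z. Feng, J. Kagan, M. Pepe, et al. The Early Detection Research Network's specimen reference sets: paving the way for rapid evaluation of potential biomarkers. \emph{Clinical Chemistry}, 59:68--74, 2013.
\bibitem[Ganguly and Huang(2025)]{ganguly} I. Ganguly and Y. Huang. Sequential testing for assessing the incremental value of biomarkers under biorepository specimen constraints with robustness to model misspecification. arXiv:2511.15918, 2025.
\bibitem[Haussler(1995)]{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A}, 69:217--232, 1995.
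\bibitem[Hsu and Lieli(2021)]{hsu} Y.-C. Hsu and R. P. Lieli. Inference for ROC curves based on estimated predictive indices. arXiv:2112.01772, 2021.
\bibitem[Lai and Robbins(1985)]{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.
\bibitem[Neyman(1934)]{neyman} J. Neyman. On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society}, 97:558--625, 1934.
\bibitem[Pepe et~al.(2001)]{pepe} M. S. Pepe, R. Etzioni, Z. Feng, et al. Phases of biomarker development for early detection of cancer. \emph{Journal of the National Cancer Institute}, 93:1054--1061, 2001.
\bibitem[Raghunathan and Grizzle(1995)]{raghunathan} T. E. Raghunathan and J. E. Grizzle. A split questionnaire survey design. \emph{Journal of the American Statistical Association}, 90:54--63, 1995.
\bibitem[Robins et~al.(1994)]{robins} J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.
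\bibitem[Sion(1958)]{sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.
\bibitem[van~der Vaart(1998)]{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Wang and Huang(2019)]{wanghuang} L. Wang and Y. Huang. Evaluating classification performance of biomarkers in two-phase case-control studies. \emph{Statistics in Medicine}, 38:100--114, 2019.
\bibitem[Wang et~al.(2021)]{wang} L. Wang, Y. Huang, and Z. Feng. Strategies for validating biomarkers using data from a reference set. \emph{Biostatistics}, 22:298--314, 2021.
\bibitem[Weso{\l}owski and Wieczorkowski(2015)]{wesolowski} J. Weso{\l}owski and R. Wieczorkowski. An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. arXiv:1503.08686, 2015.
\bibitem[Yang et~al.(2025)]{yang} J. B. Yang, B. E. Shepherd, T. Lumley, and P. A. Shaw. Optimal two-phase sampling designs for generalized raking estimators with multiple parameters of interest. arXiv:2507.16945, 2025.
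\bibitem[Zheng et~al.(2017)]{zheng} Y. Zheng, M. Brown, A. Lok, and T. Cai. Improving efficiency in biomarker incremental value evaluation under two-phase designs. \emph{Annals of Applied Statistics}, 11:638--654, 2017.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma \ref{lem:est}}\label{app:est}

Work first under $P$. Consider the half-space indicators in $Z$, multiplied by $D$ or $1-D$, and the logistic scores for $\beta$ near $\beta^*$. Half-spaces form a VC class. The scores are Lipschitz in $\beta$ with the square-integrable constant $|Z|^2$. These classes are therefore Donsker, and remain so after multiplication by the indicator of a block \citep[Chapter 19]{vdv}.

Let $k(i)$ be the stratum of participant $i$, and let $\bar f_k$ be the population mean of $f$ in stratum $k$. Writing each sample stratum mean as a ratio of two averages gives, uniformly over these classes,
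\begin{equation}\label{eq:lin}
\sqrt N(\widehat P_\cA-P)f=\frac1{\sqrt N}\sum_i\Big[\bar f_{k(i)}-E(f\mid D_i)+\frac{1\{i\in\cA\}}{\pi_{k(i)}}\{f_i-\bar f_{k(i)}\}\Big]+o_p(1).
\end{equation}
This process is thus tight and asymptotically equicontinuous.

Concavity of the log-likelihood gives $\widehat\beta\to\beta^*$. Expanding the score equation then gives
\[
\widehat\beta-\beta^*=H^{-1}(\widehat P_\cA-P)\big[Z\{D-\expit(\beta^{*\prime}Z)\}\big]+o_p(N^{-1/2}).
\]
The estimated control quantile $\widehat x$ is consistent because $\partial_xF_0>0$. By equicontinuity and differentiability, for $l=0,1$,
\begin{align*}
\widehat F_l(\widehat\beta,\widehat x)-F_l(\beta^*,x^*)={}&(\widehat F_l-F_l)(\beta^*,x^*)+(\partial_\beta F_l)'(\widehat\beta-\beta^*)\\
&+\partial_xF_l\,(\widehat x-x^*)+o_p(N^{-1/2}+|\widehat x-x^*|).
\end{align*}
Equicontinuity also shows that the jump of $\widehat F_0(\widehat\beta,\cdot)$ at $\widehat x$ is $o_p(N^{-1/2})$. The left side for $l=0$ is therefore $o_p(N^{-1/2})$. Solving that equation for $\widehat x-x^*$ and substituting into the equation for $l=1$ yields (\ref{eq:if}). Hence
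\[
\widehat\Delta_{j,\cA}-\Delta_j(P)=(\widehat P_\cA-P)\psi_j+o_p(N^{-1/2}).
\]

The same expansion applies with $P_{N,s}$ in place of $\widehat P_\cA$, because $\sqrt N(P_{N,s}-P)f=E\{f(s_0+s_j)\}+O(N^{-1/2})$. This proves the first assertion.

For $f=\psi_j$, the summands in (\ref{eq:lin}) have average variance tending to $\cV_j(\pi)$. The labels are independent of the data, so the average covariance of the summands with the score of the local law tends to $\dot\Delta_j(s)$. The central limit theorem and Le Cam's third lemma give the second assertion.

Finally, estimate the derivatives in (\ref{eq:if}) by difference quotients of $\widehat F_l$ with step $N^{-1/4}$. These are consistent because $\widehat F_l-F_l=O_p(N^{-1/2})$ uniformly. The plug-in estimate of $\psi_j$ is then consistent in empirical mean square, so its stratum variances are consistent. Contiguity extends this to local laws. \qed

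\section{Prices and information}\label{app:price}

\textbf{The cheapest allocation.} Fix $\xi$ and $p$, and put $e=\tau^2-v_0$. If $\sigma(\cdot,\xi)=0$, then $C(\xi,p)=0$. Otherwise put $\pi^\circ=\min(1,r\sigma/\sqrt p)$. As $r$ increases, $\int\sigma^2/\pi^\circ\,d\mu$ decreases continuously from $\infty$ to $\int\sigma^2d\mu<e$. Choose $r$ so that it equals $e$. Pointwise, $\pi^\circ$ minimizes $p\pi+r^2\sigma^2/\pi$ over $[0,1]$. Hence $C(\xi,p)=\int p\pi^\circ d\mu\le1$.

\medskip\noindent
\textbf{Proof of (\ref{eq:dual}).} The allocations sufficient for almost every $\xi$ form a bounded convex subset of $L^2(\mu\times\nu)$. It is closed by Fatou's lemma, and hence weakly compact. The prices form a convex set, and $\iint p\pi\,d\mu\,d\nu$ is bilinear and continuous. By the minimax theorem \citep{sion}, the minimum over $\pi$ and the supremum over $p$ may be exchanged. The supremum over $p$ is the load of $\pi$. The minimum over $\pi$ is $\int C(\xi,p)\,d\nu$, because $\pi^\circ$ is jointly measurable. \qed

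\medskip\noindent
\textbf{Cost bounds information.} Let $R_{ij}$ indicate that a scheme assays the pair $(i,j)$. Define the cost of candidate $j$ as $T_j=N^{-1}\sum_ip(U_i)R_{ij}$. The limit on aliquots gives
\begin{equation}\label{eq:budget}
\sum_jT_j\le VN^{-1}\sum_ip(U_i)=V+o_p(1).
\end{equation}

\begin{lemma}\label{lem:info}
Suppose $C=C(\xi_j,p)>0$, and let $\eta>0$. There are bounded functions $a_0(U)$ and $a_1(U,Y_j)$, centered given $D$ and given $U$ respectively, with $\|a_0-m_{\xi_j}\|_2\le\eta$ and $|E(\psi_ja_1)-e|\le\eta$, such that for every scheme and every local law
\[
I_j:=\frac1N\sum_iR_{ij}\,E(a_1^2\mid U_i)\le e+\frac{T_j-C}{r^2}+\eta+o_p(1).
\]
\end{lemma}

\begin{proof}
Put $g=1/\pi^\circ$ where $\sigma>0$, and $g=0$ elsewhere. Where $\sigma>0$ we have $g^2\sigma^2=\max(\sigma^2,p/r^2)$, which is integrable. For every $R\in[0,1]$,
\[
(R-\pi^\circ)\,g^2\sigma^2\le(R-\pi^\circ)\,p/r^2 .
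\]
Indeed, this is an equality where $0<\sigma^2\le p/r^2$. Where $\sigma^2>p/r^2$ we have $\pi^\circ=1\ge R$, and where $\sigma=0$ we have $\pi^\circ=0$.

Take $R=R_{ij}$ and average over participants. Since $\int\pi^\circ g^2\sigma^2d\mu=e$ and $\int p\pi^\circ d\mu=C$, the law of large numbers gives the stated bound, with $\eta=0$, for the functions $a_0=m_{\xi_j}$ and $a_1=g(\psi_j-m_{\xi_j})$. These also satisfy $E(\psi_ja_1)=e$.

Now truncate and recenter both functions. As the truncation level grows, they converge in $L^2$, and $E(a_1^2\mid U)$ converges to $g^2\sigma^2$ in $L^1$. A high enough level, which can be chosen measurably in $\xi_j$, proves the lemma.
\end{proof}

\medskip\noindent
\textbf{The likelihood.} Reveal all the states first, and then the assays in the order in which they are made. The scheme's choices cancel from likelihood ratios. Suppose $s'$ is obtained from $s$ by adding $\theta a_0$ to $s_0$ and $\theta a_1$ to $s_j$. The likelihood ratio of $P_{N,s'}$ to $P_{N,s}$ is then a product of at most $2N$ factors $1+x_l$. Under $P_{N,s}$, the $x_l$ are martingale differences bounded by $O(N^{-1/2})$. The sum $\sum x_l^2$ differs from its compensator by a martingale with variance $O(1/N)$. A Taylor expansion therefore gives
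\begin{equation}\label{eq:lan}
\log\frac{dP_{N,s'}}{dP_{N,s}}=\theta S-\frac{\theta^2}2\,(Ea_0^2+I_j)+o_p(1),
\end{equation}
where $ES=0$ and $ES^2\le Ea_0^2+Ea_1^2+o(1)$. The same argument applies to finitely many directions at once.

\section{Proofs of Theorems \ref{th:test}(a) and \ref{th:ci}(a)}

\subsection{Tests}

By (\ref{eq:dual}), choose a price $p$ and $\epsilon>0$ with $\kappa\{\int C(\xi,p)\,d\nu-\epsilon\}>1$. Call candidate $j$ \emph{exceptional} if it receives a verdict and $T_j\le C(\xi_j,p)-\epsilon$. We bound the probability of this event given the list. It is zero unless $C(\xi_j,p)>0$.

Take $a_0$ and $a_1$ from Lemma~\ref{lem:info}, and put $\lambda=\tau/E\{\psi_j(a_0+a_1)\}$. Let $P^\pm$ be the local laws obtained from the true one by taking $\theta=\pm z\lambda$. They have $\dot\Delta_j=z(h\pm\tau)$. By (\ref{eq:tau}), $h-\tau\le0$ and $h+\tau\ge b$. Validity thus gives limiting probability at most $\alpha$ to validation under $P^-$, and to discarding under $P^+$.

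As $\eta\to0$, we have $\lambda\to1/\tau$ and $Ea_0^2+e\to\tau^2$. Lemma~\ref{lem:info} therefore lets us choose $\eta$ and $\gamma>0$, depending only on $\xi_j$, $p$ and $\epsilon$, such that
\[
\lambda^2(Ea_0^2+I_j)\le1-3\gamma+o_p(1)\quad\text{on }\{T_j\le C(\xi_j,p)-\epsilon\}.
\]
Suppose also that $\lambda|S|\le\gamma z/2$. Then, outside an event of vanishing probability, (\ref{eq:lan}) shows that the likelihood ratio of either $P^\pm$ to the true law is at least $\exp\{-(1-\gamma)z^2/2\}=\alpha^{1-\gamma}$. Changing measure for each of the two verdicts and applying Chebyshev's inequality to $S$ gives
\[
\limsup_N\Pr(j\text{ is exceptional}\mid\text{list})\le2\alpha^\gamma+\frac{4\lambda^2(Ea_0^2+Ea_1^2)}{\gamma^2z^2}.
\]
The right side does not depend on the scheme, on $V$, or on the other types. For each $\xi_j$ it tends to zero with $\alpha$.

Put $M=\lceil\kappa V\rceil$. By bounded convergence, the expected number of exceptional candidates among the first $M$ is $o(M)$. On the event $\{n^*\ge M\}$,
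\[
\sum_{j\le M}T_j\ge\sum_{j\le M}\{C(\xi_j,p)-\epsilon\}-\#\{\text{exceptional }j\le M\}
=M\Big\{\int C\,d\nu-\epsilon+o_p(1)\Big\}.
\]
This contradicts (\ref{eq:budget}) with probability tending to one. \qed

\subsection{Intervals}

Fix $V$, the list and $p$. Ignore candidates with $C(\xi_j,p)=0$. For each remaining $j\le M$, take $a_{0j}$ and $a_{1j}$ from Lemma~\ref{lem:info}. Let $f_1,\dots,f_n$ be an orthonormal basis for the span of the $a_{0j}$. Consider the local laws
\[
s_0=\sum_l\vartheta_lf_l,\qquad s_j=\theta_ja_{1j},
\]
with all other components zero. Give the coordinates of $\theta=((\vartheta_l),(\theta_j))$ independent $N(0,A^2)$ priors. Values for which a density would be negative have vanishing prior mass and are omitted.

By (\ref{eq:lan}), the likelihood ratio $L_\theta$ with respect to $P$ satisfies $L_\theta-\widetilde L_\theta\to0$ in probability, where
\[
\widetilde L_\theta=\exp(\theta'S-\theta'\mathcal I\theta/2),\qquad\mathcal I=\mathrm{diag}(1,\dots,1,(I_j)_j).
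\]
Here $S$ is tight and $\mathcal I$ is bounded. For $\theta$ in a compact set, $L_\theta$ is bounded in $L^2(P)$, as a product of $O(N)$ martingale factors $1+O(N^{-1/2})$. Outside a large compact set, the prior integral of $L_\theta$ has small expectation. That of $\widetilde L_\theta\le\exp(|\theta||S|)$ is small in probability. Thus the prior integral of $|L_\theta-\widetilde L_\theta|$ tends to zero in probability.

The prior integral of $\widetilde L_\theta$ is bounded away from zero in probability. It follows that the posterior is within $o_p(1)$, in total variation, of a normal law with precision matrix $\mathcal I+A^{-2}I$. By contiguity this also holds under the prior mixture of the local laws.

The quantity $\dot\Delta_j(s)$ is linear in $\theta$. Under this normal law its variance is
\[
w_j(I_j)=\frac{v_{0j}'}{1+A^{-2}}+\frac{e_j'^{\,2}}{I_j+A^{-2}},
\]
where $e_j'=E(\psi_ja_{1j})$ and $v_{0j}'$ is the squared norm of the projection of $m_{\xi_j}$ on the span of the $f_l$. An interval of given length has greatest normal probability when it is centered at the mean. Averaging the coverage requirement over the prior, and using Lemma~\ref{lem:est}, gives
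\[
1-\alpha\le\liminf_NE\big[2\Phi\{z_{\alpha/2}\,\tau\,w_j(I_j)^{-1/2}\}-1\big].
\]
The expression in brackets is increasing and concave in $I_j$. This is because both $I\mapsto1/w_j(I)$ and $x\mapsto\Phi(c\sqrt x)$, for $c>0$, have these properties.

Pass to a subsequence along which $EI_j\to\bar I_j$ and $ET_j\to\bar T_j$ for all $j\le M$. Jensen's inequality gives $w_j(\bar I_j)\le\tau^2$. As $\eta\to0$ and $A\to\infty$, we have $v_{0j}'\to v_0(\xi_j)$ and $e_j'\to e_j=\tau^2-v_0(\xi_j)$. Hence $\bar I_j\ge e_j-o(1)$. Since $I_j$ and $T_j$ are bounded, we may take expectations in Lemma~\ref{lem:info}, which gives $\bar T_j\ge C(\xi_j,p)-o(1)$. Summing over $j$ and using (\ref{eq:budget}) proves the claim. \qed

\section{Proofs of Theorems \ref{th:test}(b) and \ref{th:ci}(b)}

Fix $\kappa<\kappa^*$ and put $M=\lceil\kappa V\rceil$. Choose an allocation $\pi$, sufficient for almost every $\xi$, with load $c$, and choose $\epsilon>0$ with $\kappa(c+\epsilon)<1$. Our choices of $K$ ensure that $K\to\infty$ and $K\log J_K=O(K^3)=o(V)$.

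\medskip\noindent
\textbf{Step 1: earlier assays reveal what is needed about the state.} For one participant and a given list, let $\cF_K$ be the $\sigma$-field generated by the strata at level $K$. These increase to $\cF_\infty=\sigma(D,X,Y_1,Y_2,\dots)$.

Let $f(\xi,D,X,y)$ be bounded, and put $G(U,\xi)=\int f\,dQ_\xi(\cdot\mid U)$. Given $U$, the pairs $(\xi_l,Y_l)$ are independent and identically distributed. For each $\chi$ in a countable orthonormal basis of $L^2(\nu)$,
\[
\frac1n\sum_{l\le n}\chi(\xi_l)f(\xi_l,D,X,Y_l)\to\int\chi(\xi)G(U,\xi)\,\nu(d\xi)\quad\text{almost surely}.
\]
So for almost every list, $G(U,\cdot)$ is an $\cF_\infty$-measurable element of $L^2(\nu)$. Consequently $G(U,\xi)$ is $\cF_\infty$-measurable for almost every $\xi$, up to null sets.

Apply this to truncations of $\psi_\xi$ and $\psi_\xi^2$. It shows that $m_\xi(U)$ and $\sigma^2(U,\xi)$ are $\cF_\infty$-measurable. For a new candidate of type $\xi$, martingale convergence then gives
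\begin{equation}\label{eq:mart}
\Var(\psi_\xi\mid\cF_K)\to\sigma^2(U,\xi)\quad\text{in }L^1 .
\end{equation}

\medskip\noindent
\textbf{Step 2: a comparison allocation.} Put $\bar\pi_K=E\{\pi(U,\xi)\mid\cF_K\}$ and
\[
\pi^K(\xi)=\min\{1,\lceil K(\bar\pi_K+\epsilon)\rceil/K\}.
\]
This assigns a permitted fraction $\pi^K_k(\xi)$ to each stratum $k$ of positive probability. As a function of $\xi$, it depends on the list only through $\xi_1,\dots,\xi_K$. In each such stratum,
\begin{equation}\label{eq:load}
\int\pi^K_k(\xi)\,\nu(d\xi)\le c+\epsilon+1/K .
\end{equation}
Also $\pi^K(\xi)\ge\min(1,\epsilon)$, and $\pi^K(\xi)\to\pi^\infty=\min(1,\bar\pi_\infty+\epsilon)$ almost surely. We have $1/\pi^\infty-1\le(1/\bar\pi_\infty-1)/(1+\epsilon)$. Conditional Jensen's inequality and the measurability of $\sigma^2$ give $E(\sigma^2/\bar\pi_\infty)\le E(\sigma^2/\pi)$. By (\ref{eq:suff}) and (\ref{eq:mart}), the variance $\cV$ of Lemma~\ref{lem:est} therefore satisfies
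\[
\lim_K\cV\{\pi^K(\xi)\}\le v+\frac{\tau^2-v}{1+\epsilon}<\tau^2 .
\]
Let $\mathcal G_K$ be the set of types with $\cV\{\pi^K(\xi)\}\le(1-3/K)\tau(\xi)^2$. We have shown that $\nu(\mathcal G_K)\to1$ for almost every list.

\medskip\noindent
\textbf{Step 3: the aliquots last.} Run the algorithm on $M$ candidates, ignoring the limit $V$. Let $\omega_j$ be the vector of weights for candidate $j>K$, and let $\pi_j$ be the fractions it finally uses. Call $j$ \emph{ordinary} if $\omega_j'\pi_j\le\omega_j'\pi^K(\xi_j)$. Steps 4 and 5 show that the expected number of candidates $j>K$ that are not ordinary is $o(M)$.

The sum $\sum_k\exp(L_k/K)$ starts at a value of at most $J_K$. By convexity, candidate $j$ multiplies it by at most $1+\{\exp(1/K)-1\}\,\omega_j'\pi_j$. Hence at the end
\[
\max_kL_k\le K\log J_K+K\{\exp(1/K)-1\}\sum_{j=K+1}^M\omega_j'\pi_j .
\]
The type $\xi_j$ is independent of everything that determines $\omega_j$. By (\ref{eq:load}), the variable $\omega_j'\pi^K(\xi_j)\in[0,1]$ has conditional mean at most $c+\epsilon+1/K$ given the past. Chebyshev's inequality for martingales now gives
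\[
\max_kL_k\le\{c+\epsilon+o_p(1)\}M+o(V).
\]
Blocks are taken cyclically, so a participant in stratum $k$ supplies at most $K+L_k+1$ aliquots. This is less than $V$ with probability tending to one. On that event the run is the same as the run with the limit in force.

\medskip\noindent
\textbf{Step 4: intervals.} Given the list, for almost every $\zeta$ none of the finitely many values $\cV_j(\pi)$ equals $(1-\zeta/K)\tau^2$. By Lemma~\ref{lem:est} and induction on $j$, the block sets chosen by the algorithm then equal fixed sets $\cA_j$ with probability tending to one, under every local law. The sets $\cA_j$ are those the algorithm would choose with $\cV_j$ in place of $\widehat\cV_j$.

Each $\cA_j$ gives variance at most $\tau^2$, so Lemma~\ref{lem:est} gives the required coverage. If $\xi_j\in\mathcal G_K$, then $\pi^K(\xi_j)$ is feasible at Stage 2, so $j$ is ordinary. Step 3, applied to the design $(\cA_j)$, shows that the algorithm serves $M$ candidates with probability tending to one.

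Conversely, Theorem~\ref{th:ci}(a) and the strong law give $\limsup M(V)/V\le1/\int C(\xi,p)\,d\nu$ almost surely for each price. By (\ref{eq:dual}), this completes the proof of Theorem~\ref{th:ci}(b).

\medskip\noindent
\textbf{Step 5: tests.} There are at most $2^{KJ_K}$ block sets $\cA$. Suppose $\dot\Delta_j(s)\le0$. For each fixed $\cA$, Lemma~\ref{lem:est} and $v>0$ show that the validation inequality in (\ref{eq:rule}) has limiting probability at most $1-\Phi(\bar z)\le\alpha2^{-KJ_K}$. A union bound gives the first validity condition, however $\cA$ was selected. The second follows in the same way.

Our choice of $K$ gives $\bar z/z=1+O(K^{-5})$. For large $K$ we then have $2\bar z\sqrt{\bar v}<bz$. So the full sample yields a verdict with probability tending to one as $N\to\infty$.

Write $h=h(\xi_j)$ and $\tau=\tau(\xi_j)$, and let $\pi_\cA$ be the fractions in $\cA$. Consider the event that
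\[
\big|\sqrt N(\widehat\Delta_{j,\cA}-\delta_0)-zh\big|\le zK^{-2}\,\cV_j(\pi_\cA)^{1/2}\quad\text{for all }\cA .
\]
Its complement has limiting probability at most $2^{KJ_K+1}\exp\{-z^2/(2K^4)\}$. This tends to zero because $K^6J_K\le z^2$.

Suppose the event holds and $\xi_j\in\mathcal G_K$. The inequalities below have strict slack for large $K$, so by consistency we may replace $\widehat\cV_j$ by $\cV_j$. The Stage 1 variance is at most $Kv<K\tau^2$, so $|\widehat\tau-\tau|\le K^{-3/2}\tau$. Therefore $\pi^K(\xi_j)$ is feasible at Stage 2, and the chosen fractions satisfy $\cV_j(\pi)\le\{1-1/(2K)\}\tau^2$. It follows that
\[
z\tau>(\bar z+zK^{-2})\,\cV_j(\pi)^{1/2}.
\]
If $h\ge b/2$, then $\tau=h$ and the first inequality in (\ref{eq:rule}) holds. If $h<b/2$, then $\tau=b-h$ and the second holds. Thus Stage 2 gives a verdict, and $j$ is ordinary. Step 3 now gives $\Pr(n^*\ge M)\to1$.

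If $\kappa^*<\infty$, this and part (a) give $n^*/V\to\kappa^*$ in probability. Among the first $2\kappa^*V$ candidates, the expected number that have $h\ge b$ and are discarded is at most $2\alpha\kappa^*V=o(V)$ in the limit $N\to\infty$. The law of large numbers for the types gives the limit of $n_u^{t*}/V$. \qed

\section{Proofs of Theorem \ref{th:spec} and Result \ref{res}}

\textbf{Part (a).} The argument is the Schur test and its converse. Sufficiency means that $\int\sigma_0^2/\pi\,d\mu\le1$. For a sufficient $\pi$ and nonnegative unit vectors $\phi$ and $\chi$,
\[
\Big(\iint\sigma_0\phi\chi\Big)^2\le\iint\pi\phi^2\iint\frac{\sigma_0^2\chi^2}\pi\le\text{load of }\pi .
\]
Hence $c^*\ge\|\sigma_0\|_{\rm op}^2$.

For the other bound, let $T$ be the operator with kernel $\sigma_1$, and take $\lambda>\|T\|$. Put $\phi=\sum_{n\ge0}(TT^*/\lambda^2)^n1$ and $\chi=T^*\phi$. Then $\phi\ge1$ and $T\chi\le\lambda^2\phi$. The function $\pi'=\sigma_1\chi/\phi$ satisfies $\int\sigma_1^2/\pi'\,d\mu\le1$ and $\int\pi'd\nu\le\lambda^2$. The allocation $\pi=\pi'/(1+\pi')$ is sufficient, since
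\[
v_0+\int\sigma^2/\pi\,d\mu=v+\int\sigma^2/\pi'\,d\mu\le\tau^2 .
\]
By concavity its load is at most $\lambda^2/(1+\lambda^2)$. Let $\lambda\downarrow\|T\|$.

\medskip\noindent
\textbf{Part (b).} The singular value equations show that the stated $\pi$ has $\int\sigma_0^2/\pi\,d\mu=1$ and load $\|\sigma_0\|_{\rm op}^2$. Apply (a).

\medskip\noindent
\textbf{Part (c).} If $\sigma$ is a product, the two norms of $\sigma_0$ agree, and (a) gives $\kappa^*=\kappa_{\rm eq}$.

Conversely, let $\bar\pi(\xi)=\int\sigma_0^2\,d\mu<1$ be the least sufficient constant fraction, and suppose $c^*=\int\bar\pi\,d\nu$. Take prices $p_n$ that approach the supremum in (\ref{eq:dual}). Since $C(\xi,p_n)\le\bar\pi(\xi)$, along a subsequence $C(\xi,p_n)\to\bar\pi(\xi)$ for almost every $\xi$. Fix such a $\xi$ with $\bar\pi(\xi)>0$. For bounded $f(u)$, put $f_0=f-\int f\sigma^2d\mu/\int\sigma^2d\mu$.

For small $|x|$, the allocation $\bar\pi/(1+xf_0)$ is sufficient. Hence $\liminf_n\int p_n/(1+xf_0)\,d\mu\ge1$. Using $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, we obtain
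\[
\limsup_n\,x\int p_nf_0\,d\mu\le2x^2\|f_0\|_\infty^2 .
\]
Letting $x\to0$ from both sides gives $\int p_nf\,d\mu\to\int f\sigma^2d\mu/\int\sigma^2d\mu$. The left side does not involve $\xi$. So the normalized function $\sigma^2(\cdot,\xi)$ is the same for almost all $\xi$ for which it is nonzero. \qed

\medskip\noindent
\textbf{Result \ref{res}.} Both working models are correct. By the Neyman--Pearson lemma, $\beta^*$ maximizes the sensitivity, so its gradient $\ell\,\partial_\beta F_0-\partial_\beta F_1$ vanishes. Only the indicator terms remain in (\ref{eq:if}). Thus
\[
\sigma=k_D\,G\big\{(W+\sqrt{1-\varsigma^2}\,\xi'F)/\varsigma\big\},\qquad G(x)=\{\Phi(x)\Phi(-x)\}^{1/2}.
\]
Here $k_0,k_1>0$ are constants, and $W$ is a nondegenerate normal variable given $D$, independent of $F$. None of these depends on $\varsigma$. Given $D$, the numerator inside $G$ is normal with variance bounded away from zero and infinity. A change of variables shows that $\|\sigma\|_{\rm HS}^2/\varsigma$ has a positive finite limit.

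The kernel $\int\sigma(u,\xi)\sigma(u,\xi')\,\mu(du)$ is nonnegative, symmetric and invariant under rotations. Its operator norm therefore equals its constant row integral, which gives $\|\sigma\|_{\rm op}^2=E(\int\sigma\,d\nu)^2$. Given $F$, the variable $\xi'F$ is uniform on $[-|F|,|F|]$. Hence
\[
\frac1\varsigma\int\sigma\,d\nu\to\frac{k_D\,1\{|W|<|F|\}}{2|F|}\int G(x)\,dx .
\]
For $\varsigma\le1/2$ the left side is bounded by a constant multiple of $1/|F|$, and $E|F|^{-2}<\infty$. So $\|\sigma\|_{\rm op}^2/\varsigma^2$ has a positive finite limit.

Finally, $v$ and $v_0$ do not depend on $\xi$, and $v-v_0=\|\sigma\|_{\rm HS}^2\to0$. The two bounds in Theorem~\ref{th:spec}(a) are thus asymptotically equal, and both assertions follow. \qed

\section{Proof of Theorem \ref{th:quad}}

\textbf{Part (a).} We use the following inequality of \citet{haussler}. If a random vector $(b_1,\dots,b_n)$ is supported on a subset of $\{0,1\}^n$ with VC dimension at most $d$, then
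\[
\sum_iE\Var(b_i\mid b_l,\ l\ne i)\le d .
\]
Put $K=\lfloor V/2\rfloor$. For $j>K$, let $w_j=E\Var(\psi_j\mid D,X,Y_1,\dots,Y_K)$, computed given the list. Since $\sigma=0$, the assay $Y_l$ reveals $m_{\xi_l}(U)$.

Apply the inequality to the indicators $1\{m_{\xi_l}(U)>y\}$ for $l\in\{1,\dots,K,j\}$. The types are exchangeable, so each term has mean at most $d/(K+1)$ over the list. Since $m_\xi+\Gamma=\int_{-\Gamma}^\Gamma1\{m_\xi>y\}\,dy$, the Cauchy--Schwarz inequality gives
\[
Ew_j\le4\Gamma^2d/(K+1)\le8\Gamma^2d/V .
\]

Assay the first $K$ candidates on everyone, and put $\epsilon_0=\tau^2-\bar v$. By taking fine enough strata and enough labels, we can choose fractions $\pi_j$, equal across strata, such that
\[
\cV_j(\pi_j)\le\tau^2\quad\text{and}\quad\sum_{j=K+1}^M\pi_j\le1+\sum_{j=K+1}^Mw_j/\epsilon_0 .
\]
Take blocks cyclically. Lemma~\ref{lem:est} gives the coverage, and each participant supplies at most $K+2+\sum_jw_j/\epsilon_0$ aliquots. For $V\ge8$, this is at most $V$ whenever $\sum_jw_j/\epsilon_0\le V/4$. Markov's inequality proves (a).

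\medskip\noindent
\textbf{Part (b): the population.} We may assume $\epsilon\le1$. Choose a prime $q$ between $V^{1+\epsilon/2}$ and $2V^{1+\epsilon/2}$. Put $M=\lceil V^{2+\epsilon}\rceil\le q^2$. Fix an integer $k>6/\epsilon$, and put $n=3k+4$.

The state is $U=(D,X,W,\Theta)$. Here $X-D$ and $W$ are standard normal and $\Theta$ is uniform on $\mathbb F_q^n$, all independent of each other and of $D$. Types are uniform on $\mathbb F_q^n$. Put $H_\xi=\{\theta:\xi'\theta=1\}$, and let
\[
Y_\xi=D-W\ \text{ if }\Theta\in H_\xi,\qquad Y_\xi=D+W\ \text{ otherwise}.
\]
Every candidate follows the same binormal model, so all have the same bounded influence function $\psi$. Fix $\tau^2>E\psi^2$. Each set $\{\xi:m_\xi(u)>y\}$ is empty, the whole space, an affine hyperplane, or the complement of one. The VC dimension is therefore bounded in terms of $n$ alone.

With probability at least $1-M^{k+1}q^{k+1-n}\ge1-1/q$, every $k+1$ of $\xi_1,\dots,\xi_M$ are linearly independent. Fix such a list, and write $H_j=H_{\xi_j}$.

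\medskip\noindent
\textbf{What $V$ assays reveal.} Give the scheme $(D,X,W)$ for everyone. An assay then reveals only whether $\Theta_i$ lies in a hyperplane; call the assay positive if it does. We allow any hyperplane to be queried. Under $P$, given the record of the scheme, the $\Theta_i$ are independent and uniform on the sets $\mathcal L_i$ consistent with their assays.

Fix a participant. The set $\mathcal L=\mathcal L_i$ is an affine subspace $\mathcal S$, of some codimension $r$, with at most $V$ hyperplanes removed. Each removed hyperplane contains at most a fraction $1/q$ of $\mathcal S$. For large $V$ we have $V/q\le1/2$, so each assay increases $r$ with conditional probability at most $2/q$. Hence $Er\le2V/q$ and $P(r\ge k)\le(2V/q)^k$.

Suppose $r<k$, and put $x_j=|H_j\cap\mathcal L|/|\mathcal L|-1/q$. The indices $j\le M$ fall into three classes.
\begin{itemize}
\item At most $r$ of the $\xi_j$ lie in the span of the normals of the positive assays. For these, $x_j^2\le1$.
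\item For any other $j$, $H_j$ contains exactly a fraction $1/q$ of $\mathcal S$. Suppose a removed hyperplane contains $H_j\cap\mathcal S$. Then $x_j^2=q^{-2}$, and $\xi_j$ lies in the span of that hyperplane's normal and the positive normals. There are at most $kV$ such indices.
\item For the remaining $j$, the removals delete at most a fraction $V/q$ of each of $\mathcal S$ and $H_j\cap\mathcal S$. Thus $|x_j|\le2V/q^2$.
\end{itemize}
Consequently, uniformly over schemes, participants and $N$,
\begin{equation}\label{eq:leaf}
\sum_{j\le M}Ex_j^2\le\frac{2V}q+\frac{kV}{q^2}+\frac{4MV^2}{q^4}+M\Big(\frac{2V}q\Big)^k=o\Big(\frac M{q^2}\Big).
\end{equation}

\medskip\noindent
\textbf{The contradiction.} Put $\Upsilon=\psi(D,X,D-W)-\psi(D,X,D+W)$. This is bounded and has $E\Upsilon^2>0$. For each $j\le M$, consider the local law with
\[
s_0=\vartheta\,\Upsilon\,(1\{\Theta\in H_j\}-1/q)
\]
and all other components zero. It has $\dot\Delta_j=\vartheta E\Upsilon^2(q-1)/q^2$. Choose $\vartheta=O(q)$ so that $\dot\Delta_j=3z_{\alpha/2}\tau$.

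Suppose the scheme serves $M$ candidates. Then its interval for candidate $j$ distinguishes this law from $P$, with both error probabilities at most $\alpha+o(1)$. By Pinsker's inequality, the Kullback--Leibler divergence between the two laws of the record is at least $2(1-2\alpha)^2-o(1)$ as $N\to\infty$.

On the other hand, the likelihood ratio of the record is $\prod_i(1+\vartheta\Upsilon_ix_{ij}/\sqrt N)$, where $x_{ij}$ is the value of $x_j$ for participant $i$. By the tower property, $E(\Upsilon_ix_{ij})=0$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the divergence is at most
\[
\vartheta^2\|\Upsilon\|_\infty^2\,N^{-1}\sum_iEx_{ij}^2
\]
for large $N$. By (\ref{eq:leaf}), the average of this bound over $j\le M$ tends to zero as $V\to\infty$, uniformly in $N$. For large $V$ this is a contradiction, so $M(V)<M$ for every such list. \qed

\end{document}
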